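# Non-Gaussian fields with Gaussian excursion sets: sharp bounds for $k$ levels under Matérn-type spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Several tests of Gaussianity for planar stationary random fields only look at the excursion sets above a few levels. We determine how much such tests can miss. Call a stationary field $X$ a $k$-level copy of a Gaussian field $G$ if, for every choice of $k$ levels, its excursion sets in the whole plane have the same joint law as those of $G$. Let $G$ be isotropic, with a spectral density of Matérn type and smoothness $\nu>2$, and let $k\ge2$. We prove that the largest root mean square Ornstein distance from a $k$-level copy to the class of Gaussian fields is of order
$$k^{-a(\nu)},\qquad a(\nu)=\min_{j\in\{1,2,\dots\}}\Big(\frac{\nu}{j}+\frac{(j-1)(j+4)}{12}\Big),$$
with an extra factor $\sqrt{\log k}$ exactly when $\nu$ is a tetrahedral number $4,10,20,\dots$ This order is attained by isotropic mixing fields against which no test using $k$ levels, even chosen adaptively, has power above its size. The same rate is optimal for predicting $G$ from $k$ fixed contour levels. For $k=1$, we construct non-Gaussian copies of every $C^3$ stationary isotropic Gaussian field with integrable covariance, and these copies have a different second spectral moment.

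**Keywords:** 60G60, 60G15, 60G10, 62M40. Test of Gaussianity, excursion sets, Lipschitz-Killing curvatures, Ornstein distance, limited independence.

## 1 Introduction

Thresholded images retain much of the law of a random field. Di Bernardino, Estrade and León [8] test Gaussianity with the Euler characteristic of finitely many excursion sets. Biermé, Di Bernardino, Duval and Estrade [5] estimate model parameters from the Lipschitz-Killing (LK) curvatures of one excursion set. With two levels, they test a Gaussian hypothesis against Student fields and powers of Gaussian fields. Later work treats perturbed Gaussian fields [9] and the estimation of anisotropy from one contour [2]. These results concern specified models, whereas for fully observed stationary sequences there are tests that are consistent against general alternatives [13].

The discussion in [5] suggests drawing more information from the observed sets. We ask how far this can go. If every feature of the excursion sets may be used, in an unlimited window, at $k$ freely chosen levels, how large a departure from Gaussianity can remain invisible?

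Our contribution has three parts. First, for every isotropic Gaussian field of Matérn type with smoothness $\nu>2$, and every $k$, we construct a non-Gaussian isotropic mixing field whose excursion sets at any $k$ levels have exactly the Gaussian joint law. Second, we find, up to constant factors, how far from Gaussian such a field can be. Contours at $k$ levels are typically $1/k$ apart, which suggests the answer $k^{-\nu}$. The true answer is much larger, because it is governed by rare flat spots of the surface: the exponent only grows like $\nu^{2/3}$. Third, for a single level we cover all smooth isotropic fields with integrable covariance, including the Gaussian field simulated in [5].

The closest earlier constructions that we know are those of Föllmer, Wu and Yor [10] and of Parthasarathy [14]. They give non-Gaussian processes whose marginals at any $k$ *points* are Gaussian. Agreement at any $k$ *levels* implies agreement at any $k$ points, and it also constrains infinitely many points at once. Already for $k=1$ it fixes the law of the maximum over each compact set. To our knowledge, neither the existence of such fields nor the rate was known. We borrow the classical construction of $k$-wise independent signs from linear codes, see [1]. The competition between degenerate critical points that produces $a(\nu)$ is similar in spirit to the one behind Berry's twinkling exponents [4].

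**Outline of the paper.** Section 1.1 fixes the notation. Section 2 states the main theorem and describes the construction. Section 3 draws the consequences for testing, prediction and estimation, and Section 4 discusses their scope. The longer estimates are proved in the Appendix.

### 1.1 Copies of a Gaussian field at $k$ levels

All fields are real, continuous and defined on $\mathbb R^2$. We write $E_X(u)=\{t:X(t)\ge u\}$, and $B(h)$ for the closed disc of radius $h$ centered at $0$. Throughout, $G$ is a stationary isotropic Gaussian field with zero mean, unit variance and covariance
$$r(t)=\int e^{i\langle\omega,t\rangle}\rho(\omega)\,d\omega .$$
Positive constants $c,C$ depend only on $\rho$ and may change from line to line. The notation $x\asymp y$ means $cy\le x\le Cy$. Except in Section 3.3, we assume the following.

**(M)** For some $\nu>2$, $\ \rho(\omega)\asymp(1+|\omega|)^{-2\nu-2}$.

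Then $G$ is of class $C^j$ for each integer $j<\nu$. Condition (M) holds for the Matérn covariance of smoothness $\nu$, and for its product with a smooth compactly supported isotropic correlation function. For $\nu>3$, the Matérn field belongs to the null hypothesis of [5, Section 3].

**Definition 1.1** ($k$-level copy). *A stationary field $X$ is a $k$-level copy of $G$ if, for all real $u_1,\dots,u_k$, the tuples of random closed sets $(E_X(u_i))_{i\le k}$ and $(E_G(u_i))_{i\le k}$ have the same law.*

Such a field has the LK densities of $G$ at all levels, whenever these exist. For $k\ge2$ it also has covariance $r$. We compare fields with the quadratic version of Ornstein's distance, due to Gray, Neuhoff and Shields [11].

**Definition 1.2** (Distance to Gaussianity). *For stationary fields $X$ and $Y$, let*
$$d(X,Y)=\inf\big(\mathbb E|X(0)-Y(0)|^2\big)^{1/2},$$
*the infimum being over jointly stationary couplings. Let $d(X,\mathcal G)$ be the infimum of $d(X,Y)$ over all stationary Gaussian fields $Y$, with any mean and covariance.*

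Gluing couplings shows that $d$ satisfies the triangle inequality.

## 2 Distance to Gaussianity of $k$-level copies

### 2.1 Main result

Let $\nu_j=j(j+1)(j+2)/6$, and let $J$ be the smallest positive integer with $\nu_J>\nu$. Since $\nu>2$, we have $2\le J<\nu$. Set
$$a(\nu)=\frac\nu J+\frac{(J-1)(J+4)}{12},\qquad
\varepsilon_k=\begin{cases}k^{-a(\nu)}\sqrt{\log k}&\text{if }\nu=\nu_{J-1},\\ k^{-a(\nu)}&\text{otherwise.}\end{cases}$$
This is the minimum given in the abstract, since its terms of indices $j+1$ and $j$ differ by $(\nu_j-\nu)/(j(j+1))$. For instance, $a(\nu)=(\nu+1)/2$ on $(2,4]$ and $a(\nu)=(2\nu+7)/6$ on $[4,10]$.

**Theorem 2.1.** *Assume (M) and let $k\ge2$.*

*i) Every $k$-level copy $X$ of $G$ satisfies $d(X,G)\le C\varepsilon_k$.*

*ii) There is a $k$-level copy $X$ of $G$ with $d(X,\mathcal G)\ge c\,\varepsilon_k$. It is isotropic, mixing, and of class $C^j$ for each integer $j<\nu$. If $r$ has compact support, then $X$ has a finite range of dependence, which depends on $k$.*

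To explain the rate, define
$$Q(h,y)=\prod_{i=1}^J\min\big(1,\,y\,h^{-i}\big)^{i+1},\qquad 0<h\le1,\ y>0. \tag{1}$$
There are $i+1$ partial derivatives of order $i$. At the relevant scales, $Q(h,1/k)$ is therefore the order of the probability that $G$ varies by less than $1/k$ on a square of side $h$. Such a square can hide a bump of height $h^\nu$ between two contours. Lemma A.1 shows that summing $h^{2\nu}Q(h,1/k)$ over dyadic $h$ gives the order $\varepsilon_k^2$.

### 2.2 Upper bound

For a finite set $U$ of levels, consider the prediction error
$$e(U)=\mathbb E\big[\operatorname{Var}\big(G(0)\mid E_G(u),\,u\in U\big)\big].$$

**Lemma 2.2.** *Let $X$ be stationary. Suppose that, for every real $v$, the excursion sets at the levels $U\cup\{v\}$ have the same joint law for $X$ and for $G$. Then $d(X,G)^2\le2e(U)$.*

*Proof.* Couple $X$ and $G$ so that they share their excursion sets at the levels in $U$ and are conditionally independent given these sets. This coupling is jointly stationary. Since $\{X(0)\ge v\}=\{0\in E_X(v)\}$, the hypothesis implies that $X(0)$ and $G(0)$ have the same conditional law. Hence $\mathbb E|X(0)-G(0)|^2=2e(U)$. $\square$

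**Proposition 2.3.** *Assume (M). For $k\ge2$, let $K=\lfloor k/2\rfloor$ and $U_k=\{\tan(\pi i/(2K)):i\in\mathbb Z,\ |i|<K\}$. Then $e(U_k)\le C\varepsilon_k^2$.*

The proof is in Section A.2. As $U_k$ has at most $k-1$ elements, Theorem 2.1 *i)* follows.

### 2.3 Construction of the copies

We extract from $G$ many small bumps with independent signs, and then introduce a dependence between the signs that $k$ levels cannot reveal.

Put $\|f\|_\rho^2=(2\pi)^{-4}\int|\hat f|^2/\rho$. Call a countable family $(f_i)$ of real Schwartz functions *admissible* if $\|\sum a_if_i\|_\rho^2\le\sum a_i^2$ for all finite real sums.

**Lemma 2.4.** *If $(f_i)$ is admissible, then $r(s-t)-\sum_if_i(s)f_i(t)$ is a covariance. If $G^\flat$ is a centered Gaussian field with this covariance, and the $\xi_i$ are independent standard normal variables independent of $G^\flat$, then $G^\flat+\sum\xi_if_i$ has the law of $G$.*

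*Proof.* Let $L$ be a finite real combination of point evaluations. Fourier inversion and the Cauchy-Schwarz inequality give $|Lf|^2\le\|f\|_\rho^2\operatorname{Var}(LG)$. Applying this to finite sums $f=\sum(Lf_i)f_i$ yields $\sum(Lf_i)^2\le\operatorname{Var}(LG)$. Both claims follow. $\square$

**Parameters.** We use small constants $c_0,c_1\in(0,1]$ and a large integer $\gamma$, all depending only on $\rho$. We also use a large power of two $N$, which is chosen last and depends on $k$. They are fixed in Section A.3. Put $n=\gamma k$ and define:

- the *bands* $I_b=((b-1)/n,\,b/n)$, with midpoints $v_b$, for $1\le b\le n$;
- the set $\mathcal H$ of *scales* $h\in2^{\mathbb Z}$ with $c_0/n\le h\le c_0n^{-1/J}$;
- the numbers $q_h=Q(h,1/n)$, and the powers of four $M_h$ such that
$$c_1n/4<M_hq_h\le c_1n. \tag{2}$$

**A code.** Let $p$ be minimal with $2^p>\sum_{i<k}\binom ni$. One can choose $a_1,\dots,a_n\in\mathbb F_2^p$ one after another so that any $k$ of them are linearly independent. Let $\mathcal C\subset\{-1,1\}^n$ consist of the words $((-1)^{\langle a_b,y\rangle})_{b\le n}$, $y\in\mathbb F_2^p$. Any $k$ coordinates of a uniform word of $\mathcal C$ are independent fair signs. Since $2^p\le2(en/k)^k$,
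$$\log|\mathcal C|\le\delta n,\qquad\delta=\gamma^{-1}\log(2e\gamma). \tag{3}$$

**Cells and teams.** Let $\mathcal P$ be the space of polynomials of degree at most $m=\lfloor\nu\rfloor+1$. Let $\psi$ be the derivative $\partial_1^{2m+1}$ of an even smooth function supported in $(-\frac12,\frac12)^2$, normalized so that $\|\psi\|_2=1$. Then $\psi$ is odd and orthogonal to $\mathcal P$.

For each $h\in\mathcal H$, divide the reference block $[-N/2,N/2]^2$ into squares of side $h$, called *cells*. A cell $S$ with center $t_S$ and side $h_S$ carries the bump
$$f_S(t)=\kappa\,h_S^\nu\,\psi\big((t-t_S)/h_S\big).$$
Two cells of side $h$ belong to the same *team* if they differ by a translation in $(N/\sqrt{M_h})\mathbb Z^2$. We require $N/\sqrt{M_h}\ge2$. Each team has $M_h$ cells, which we order in a fixed way.

**Blocks.** Let $\Pi$ be a Poisson process of intensity $N^{-2}$ with independent uniform marks in $O(2)$. Retain the points with no other point within distance $2N$. At each retained point $z$, with mark $O$, place the image of the reference block, with its cells, bumps and teams, under $t\mapsto z+Ot$. These blocks are disjoint.

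By Lemma A.3, the family of all bumps is admissible for some $\kappa>0$ depending only on $\rho$. Applying Lemma 2.4 conditionally on $\Pi$, we realize $G$ as
$$G=G^\flat+\sum_S\xi_Sf_S .$$

**New signs.** Put $D=\sum_S|\xi_S||f_S|$. Call a cell $S$ *$b$-active* if both $G^\flat-D$ and $G^\flat+D$ map $S$ into $I_b$. In each team, the first $b$-active cell, if there is one, is the *$b$-leader*. Leaders are determined by
$$\mathcal F=\sigma\big(\Pi,\,G^\flat,\,(|\xi_S|)_S\big).$$
Give each team $\tau$ an independent uniform word $\sigma^\tau\in\mathcal C$, and define
$$X=G^\flat+\sum_Ss_S|\xi_S|f_S,\qquad
s_S=\begin{cases}\sigma^\tau_b&\text{if $S$ is the $b$-leader of }\tau,\\ \operatorname{sign}\xi_S&\text{if $S$ is not a leader.}\end{cases} \tag{4}$$

**Proposition 2.5.** *The field (4) is an isotropic mixing $k$-level copy of $G$, and $X-G$ is $C^\infty$. If $r$ has compact support, $X$ has a finite range of dependence.*

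*Proof.* On a $b$-active cell the field takes its values in $I_b$, whatever the signs. Changing the signs of $b$-leaders modifies the field only on such cells. It therefore leaves unchanged the excursion set at every level outside $I_b$.

Given $k$ levels, at most $k$ bands contain one of them. The corresponding excursion sets depend only on $\mathcal F$, the signs of the non-leaders, and the signs of the leaders of these bands. Given $\mathcal F$, all these signs are independent and fair, for $X$ as well as for $G$. This proves the equality of laws.

The law of the construction is invariant under isometries, and $X-G$ is a locally finite combination of smooth bumps. Finally, regard the $\xi_S$ and $\sigma^\tau$ as further marks of $\Pi$. Then $X$ is a translation-equivariant function, of bounded range, of the marked process and $G^\flat$. Lemma A.4 gives the remaining claims. $\square$

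It remains to show that averaging over the hidden variables does not bring $X$ too close to $G$. This is done in Section A.3.

**Proposition 2.6.** *Assume (M). The parameters can be chosen so that $d(X,G)\ge c\,\varepsilon_k$ for every $k\ge2$.*

*Proof of Theorem 2.1 ii).* Let $(X,Y)$ be jointly stationary with $Y$ Gaussian. The field $X$ is centered with covariance $r$. Hence the bivariate Gaussian field with the same mean and covariance as $(X,Y)$ is a stationary coupling of $G$ and $Y$, with the same cost. It follows that $d(G,Y)\le d(X,Y)$, and so $d(X,G)\le2d(X,Y)$. Propositions 2.5 and 2.6 complete the proof. $\square$

## 3 Consequences for testing and inference

### 3.1 Testing Gaussianity

A *$k$-level test* requests at most $k$ excursion sets, in any windows or in the whole plane, and then makes a measurable decision. It may be randomized, and each level may depend on the sets already seen.

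**Corollary 3.1.** *Assume (M) and let $k\ge2$.*

*i) Every $k$-level test rejects with the same probability under $G$ and under the field (4), which is at distance at least $c\,\varepsilon_k$ from every stationary Gaussian field.*

*ii) Let $X$ be a given stationary ergodic field with $d(X,G)>C\varepsilon_k$. Then there are a level $v$ and tests of $G$ against $X$, using the levels $U_k\cup\{v\}$ in $[-R,R]^2$, whose two error probabilities tend to $0$ as $R\to\infty$.*

*Proof.* *i)* Condition on $\mathcal F$, the signs of the non-leaders and the randomization of the test. Let $s^{(b)}$ be the family of signs of all $b$-leaders. A request in $I_b$ returns a function of $s^{(b)}$. A request outside all bands returns a constant, and we count it as a visit to band $1$.

The event that the test visits bands $b_1,\dots,b_l$ in this order, with $l\le k$, and then rejects is determined by $s^{(b_1)},\dots,s^{(b_l)}$. It thus has the same probability for $X$ and $G$. Summing over the sequences gives the claim.

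*ii)* By Lemma 2.2 and Proposition 2.3, the joint laws at the levels $U_k\cup\{v\}$ differ for some $v$. They then differ on an event that depends on a bounded window. By the ergodic theorem, the spatial frequency of this event has different limits under $X$ and $G$. $\square$

In particular, no choice of statistic makes the two-level test of [5] consistent against all $C^3$ isotropic mixing non-Gaussian fields. The same holds for any fixed number of levels.

### 3.2 Prediction from a contour map

Bolin and Lindgren [6] study how many contours a map of an estimated field can credibly show. Our bounds answer a complementary question: how accurately do $k$ exact contour levels determine the field?

**Corollary 3.2.** *Under (M), for $k\ge2$, the infimum of $e(U)$ over deterministic sets $U$ of at most $k$ levels is of order $\varepsilon_k^2$.*

*Proof.* The upper bound is Proposition 2.3. For the lower bound, apply Lemma 2.2 to the $(k+1)$-level copy of Theorem 2.1 *ii)*. $\square$

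### 3.3 One level and the second spectral moment

In this section we do not assume (M). The next result covers, for instance, $r(t)=e^{-|t|^2}$.

**Theorem 3.3.** *Suppose that $G$ is $C^3$, that $r$ is integrable, and that $\operatorname{Var}\nabla G(0)=\lambda I_2$. There is $\lambda_1>\lambda$ such that, for each $\lambda'\in(\lambda,\lambda_1)$, the field $G$ has a non-Gaussian, isotropic, mixing $1$-level copy $X$ of class $C^3$ with $\operatorname{Var}\nabla X(0)=\lambda'I_2$.*

*Proof.* The density $\rho$ is continuous and radial, so it is bounded away from zero on some annulus. Take a real radial Schwartz function $f\ne0$ with spectrum in this annulus. Let $z$ range over the retained points of $\Pi$, with $N=1$, and put $f_z=f(\cdot-z)$. The points are separated, so the Gram matrix of $(f_z)$ in $L^2$ has uniformly bounded absolute row sums. After multiplying $f$ by a small constant, the family is therefore admissible. Write $G=G^\flat+\sum\xi_zf_z$.

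Take further independent standard normal variables $\xi_z'$. For $\varphi\in\mathbb R$, put
$$G_\varphi=G^\flat+\sum_z\xi_z(\varphi)f_z,\qquad
\xi_z(\varphi)=\begin{cases}\xi_z\cos\varphi+\xi'_z\sin\varphi&\text{if }\xi_z^2+\xi_z'^2\le1,\\ \xi_z&\text{otherwise.}\end{cases}$$
Rotating the unit disc preserves the standard Gaussian measure of the plane. Hence $(G_\varphi)$ is stationary in $\varphi$, and each $G_\varphi$ has the law of $G$. Moreover, $V_\varphi=\partial_\varphi G_\varphi$ is bounded in absolute value by a deterministic constant $V_{\max}$.

Let $0<\epsilon\le1/(2V_{\max})$. The derivative of $u\mapsto u-G_{\epsilon u}(t)$ lies in $[\frac12,\frac32]$. Let $X_y(t)$ be the point where this map equals $y$, and set $X=X_0$. Then
$$E_X(u)=E_{G_{\epsilon u}}(u)\qquad\text{for every }u,$$
so $X$ is a $1$-level copy. It is isotropic by construction, mixing by Lemma A.4, and $C^3$ by the implicit function theorem.

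By stationarity in $\varphi$, each $X_y-y$ has the law of $X$. Also, $\nabla X_y=\nabla G_\varphi/(1-\epsilon V_\varphi)$ at $\varphi=\epsilon X_y$. Evaluating all fields at $t=0$ and changing variables from $y$ to $u$, we get
$$\mathbb E|\nabla X|^2=\mathbb E\int_0^1|\nabla X_y|^2dy
=\int_{\mathbb R}\mathbb E\Big[\mathbf 1_{\{0\le u-G_{\epsilon u}\le1\}}\frac{|\nabla G_{\epsilon u}|^2}{1-\epsilon V_{\epsilon u}}\Big]du
=\mathbb E\,\frac{|\nabla G_0|^2}{1-\epsilon V_0},$$
where the last step uses stationarity in $\varphi$ again. Reversing the signs of all $\xi'_z$ preserves $G_0$ and reverses $V_0$. Therefore
$$\mathbb E|\nabla X|^2=\mathbb E\,\frac{|\nabla G_0|^2}{1-\epsilon^2V_0^2}.$$
This is continuous in $\epsilon$ and tends to $2\lambda$ as $\epsilon\to0$. It exceeds $2\lambda$, because $\nabla G_0\ne0$ almost surely and $\mathbb P(V_0\ne0)>0$. By isotropy, we obtain every $\lambda'$ in some interval $(\lambda,\lambda_1)$.

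Finally, if $X$ were Gaussian, the identity $\mathbb P(X(0)\ge0,X(t)\ge0)=\frac14+\frac1{2\pi}\arcsin r(t)$ would force its covariance to be $r$. This contradicts $\lambda'>\lambda$. $\square$

At each nonzero level and in each window, the estimator of $\lambda$ in [5, Proposition 2.6] has the same law for $X$ as for $G$. When it is consistent for $G$, it thus converges to the wrong value for $X$, and no diagnostic computed from the same image can reveal this.

## 4 Conclusions and discussion

Under (M), the departures from Gaussianity that escape all $k$-level tests have maximal size of order $\varepsilon_k$. The obstruction holds exactly in an infinite window, so neither additional LK curvatures nor a joint central limit theorem can remove it.

The bound is a worst case over stationary fields. It does not limit the power of tests against the parametric alternatives of [5]. In the other direction, Corollary 3.1 *ii)* concerns one alternative at a time and gives no uniform sample size.

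For $k\ge2$ we make no claim about analytic fields, from which compactly supported bumps cannot be extracted. A different behavior is plausible there, since one level set can determine an analytic function up to scale within suitable classes; see [7] and the remark on the Bargmann-Fock field in [3].

## A Technical proofs

### A.1 Auxiliary results

**Lemma A.1.** *For $n\ge2$, the sum of $h^{2\nu}Q(h,1/n)$ over dyadic $h\le1$ is of order $\varepsilon_n^2$. For fixed $c_0$ and large $n$, so is*
$$W=\sum_{h\in\mathcal H}h^{2\nu}q_h .$$

*Proof.* The summand is a continuous piecewise power of $h$. Its exponent is $2\nu$ for $h\le1/n$. Since $\sum_{i\le j}i(i+1)=2\nu_j$, the exponent is $2(\nu-\nu_j)\ge0$ on $[n^{-1/j},n^{-1/(j+1)}]$ for $j<J$, and $2(\nu-\nu_J)<0$ on $[n^{-1/J},1]$. The maximum is thus attained at $h=n^{-1/J}$. It equals $n^{-2a(\nu)}$, because
$$\sum_{i=1}^J(i+1)(1-i/J)=(J-1)(J+4)/6.$$
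The terms decrease geometrically away from the maximum, except when $\nu=\nu_{J-1}$. In that case they are constant over a range of order $\log n$ dyadic scales. Finally, replacing $h$ by $c_0h$ changes each term by a bounded factor. $\square$

For a continuous function $x$, let $\eta_h(x)=\min_{P\in\mathcal P}\sup_{B(h)}|x-P|$.

**Lemma A.2.** *Assume (M) and let $0<h\le1$.*

*i) For every $p\ge1$, $\ \|\eta_h(G)\|_{L^p}\le C_ph^\nu$.*

*ii) Let $l\in\{0,1\}$. On $B(1)$ one can write $G=G^\circ+\kappa_0\sum_{l\le|\alpha|\le J}\zeta_\alpha t^\alpha$, where $\kappa_0>0$ and the $\zeta_\alpha$ are independent standard normal variables, independent of the $C^J$ field $G^\circ$.*

*iii) For every deterministic function $g$ and every $y>0$,*
$$\mathbb P\Big(\sup_{[-h/2,h/2]^2}\Big|g+\kappa_0\sum_{l\le|\alpha|\le J}\zeta_\alpha t^\alpha\Big|\le y\Big)\le C\,y^{1-l}\,Q(h,y).$$

*Proof.* *i)* Split $G=G_{\rm low}+G_{\rm high}$ at the frequency $|\omega|=1/h$. By (M), the derivatives of $G_{\rm low}(h\,\cdot)$ of orders $m+1$ to $m+3$ have variance at most $Ch^{2\nu}$. The same holds for the derivatives of $G_{\rm high}(h\,\cdot)$ of orders $0$ to $2$. Now use the embedding $H^2(B(1))\subset C(B(1))$, Gaussian moment bounds, and Taylor's formula for $G_{\rm low}$.

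*ii)* Apply Lemma 2.4 to the functions $\kappa_0t^\alpha$ multiplied by a smooth cutoff equal to $1$ on $B(2)$. This finite family is admissible for small $\kappa_0$.

*iii)* Two vectors $\zeta$ in the event give polynomials that differ by at most $2y$ on the square. By scaling and equivalence of norms, their coordinates of index $\alpha$ differ by at most $Cyh^{-|\alpha|}$. The event thus lies in a box with these side lengths. $\square$

**Lemma A.3.** *Put $\psi_S=f_S/\|f_S\|_2$. For $s\in\{0,\nu+1\}$ and all finite sums,*
$$\Big\|\sum_Sa_Sh_S^s\psi_S\Big\|_{H^s}^2\le C\sum_Sa_S^2,$$
*uniformly in $\Pi$, $N$ and $\mathcal H$. In particular, $(f_S)$ is admissible for small $\kappa$.*

*Proof.* This is the usual estimate for smooth atoms. Let $g_h=\sum_{h_S=h}a_S\psi_S$ and $A_h^2=\sum_{h_S=h}a_S^2$. The supports at a given scale are disjoint, so $\|\partial^\alpha g_h\|_2\le C_\alpha h^{-|\alpha|}A_h$. Also, $g_h$ is the divergence of a vector field with $L^2$ norm at most $ChA_h$.

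The $L^2$ norm of $(h|\omega|)^s\hat g_h$ on $\{2^i\le|\omega|<2^{i+1}\}$ is therefore at most $CA_h\min(2^ih,(2^ih)^{-1})$. Young's inequality on $\mathbb Z$ gives the bound for the homogeneous norm. The case $s=0$ and $h\le1$ control the remaining $L^2$ part. Finally, $f_S=\kappa h_S^{\nu+1}\psi_S$, and $\|\cdot\|_\rho\le C\|\cdot\|_{H^{\nu+1}}$ by (M). $\square$

**Lemma A.4.** *In Sections 2.3 and 3.3, let $\Pi^+$ denote the Poisson process with all its marks. The pair $(\Pi^+,G^\flat)$ is mixing. In Section 2.3 it has a finite range of dependence if $r$ has compact support.*

*Proof.* The variables $\Phi=\phi(\Pi^+)\exp(iLG^\flat)$, with $\phi$ bounded and $L$ a finite real combination of point evaluations, span a dense subspace of $L^2$. Let $\Phi'_t$ be the translate by $t$ of another such variable. Conditional Gaussianity gives
$$\mathbb E[\Phi\Phi'_t\mid\Pi^+]=e^{-\Gamma_t}\,\mathbb E[\Phi\mid\Pi^+]\,\mathbb E[\Phi'_t\mid\Pi^+],$$
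where $\Gamma_t$ is the conditional covariance of the two linear forms.

As $|t|\to\infty$, both $r(t)$ and $\sup_s\sum_i|f_i(s)f_i(s+t)|$ tend to $0$, uniformly in $\Pi$. Hence $\Gamma_t\to0$ uniformly, and mixing follows from that of $\Pi^+$. Under the last assumption, the conditional covariance of $G^\flat$ vanishes beyond a fixed distance and depends locally on $\Pi$. The same identity then gives independence for distant regions. $\square$

### A.2 Proof of Proposition 2.3

Let $\mathcal E$ be the $\sigma$-field generated by the sets $E_G(u)$, $u\in U_k$, and let $\Lambda$ be the union of their boundaries. Let $\tilde G$ be a conditionally independent copy of $G$ given $\mathcal E$, and put $Z=|G(0)-\tilde G(0)|$. Then $2e(U_k)=\mathbb EZ^2$, and $G=\tilde G$ on $\Lambda$.

Put $w(v)=\pi(3+2v^2)/K$. The mean value theorem for $\arctan$ shows that every open subinterval of $[v-1,v+1]$ of length at least $w(v)$ contains a level of $U_k$. It also gives
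$$Z\le w(G(0))+w(\tilde G(0)). \tag{5}$$

For a constant $\beta>0$ chosen below, let $R_h\in\mathcal E$ be the event that $\Lambda$ contains points $s_0\mathbf e,\dots,s_m\mathbf e$ with
$$|\mathbf e|=1,\qquad 0\le s_0<\dots<s_m\le h,\qquad s_{i+1}-s_i\ge\beta s_m .$$
These events increase with $h$. The function $G-\tilde G$ vanishes at these points and is within $\eta_h(G)+\eta_h(\tilde G)$ of an element of $\mathcal P$ on $B(h)$. Lagrange interpolation along the ray gives
$$Z\le C\big(\eta_h(G)+\eta_h(\tilde G)\big)\quad\text{on }R_h. \tag{6}$$

Set $A=8(m+1)\big(w(G(0))+\eta_h(G)\big)$. We claim that $R_h$ occurs if $A\le1$ and $\sup_{B(h)}|G-G(0)|\ge A$.

To see this, let $s\mathbf e$ be a point nearest to $0$ at which $|G-G(0)|=A$, and let $P$ attain $\eta_h(G)$. On the segment $[0,s\mathbf e]$ we have $|P-G(0)|\le2A$, so the derivative of $P$ along it is at most $CA/s$ in absolute value. Divide the interval between $G(0)$ and $G(s\mathbf e)$ into $2m+2$ equal parts, and pick a level inside every second part. The segment meets the boundary of each of these $m+1$ excursion sets. At two such points the values of $P$ differ by at least
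$$\frac{A}{2m+2}-2\eta_h(G)\ge\frac A{4m+4}.$$
The points are therefore $\beta s$ apart for some $\beta$ depending only on $m$. This proves the claim.

Now use Lemma A.2 with $l=1$. The variables $G(0)$ and $\eta_{h'}(G)$, $h'\le1$, are functions of $G^\circ$. With $p_0=\sum_{i=1}^J(i+1)$, we obtain
$$\mathbb P(R_h^c\mid G^\circ)\le CQ(h,A)\le C(1+kA)^{p_0}Q(h,1/k). \tag{7}$$
The first inequality is trivial when $A>1$, since then $Q(h,A)=1$.

Let $h_*$ be the largest dyadic number not exceeding $k^{-1/\nu}$. For $h\le h_*$, each moment of $kA$ is bounded uniformly in $h$ and $k$. By (6), $Z=0$ on $\bigcap_hR_h$. We split the complement into $R_{h_*}^c$ and the events $R_h\setminus R_{h/2}$. The fields $G$ and $\tilde G$ have the same law given $\mathcal E$, so (5), (6), (7) and Hölder's inequality give
$$\begin{aligned}\mathbb EZ^2&\le C\,\mathbb E\big[w(G(0))^2\mathbf 1_{R_{h_*}^c}\big]+C\sum_{h\le h_*}\mathbb E\big[\eta_h(G)^2\mathbf 1_{R_{h/2}^c}\big]\\
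&\le Ck^{-2}Q(h_*,1/k)+C\sum_{h\le h_*}h^{2\nu}Q(h/2,1/k),\end{aligned}$$
with sums over dyadic $h$. Since $k^{-2}\le Ch_*^{2\nu}$, Lemma A.1 completes the proof. $\square$

### A.3 Proof of Proposition 2.6

We build a statistic that measures how well the signs of bumps in flat cells agree with a word of $\mathcal C$. We show that it is large for $X$, small for $G$, and stable in $L^2$.

Until the final step, we condition on $\Pi$ and work in one block. Write $\|\cdot\|_S$ for the supremum norm on a cell $S$. Let $P_S$ be the orthogonal projection of $L^2(S)$ onto $\mathcal P$, and let $C_0\ge1$ be its operator norm for $\|\cdot\|_S$, which does not depend on $S$. Let $\chi$ equal $1$ on $[0,\frac18]$, vanish on $[\frac14,\infty)$, and be affine in between. Define
$$\ell_S(x)=\frac{\langle x,f_S\rangle}{\|f_S\|_2^2},\qquad
\chi_{S,b}(x)=\chi\big(n\|P_Sx-v_b\|_S\big),\qquad
\mathcal N_{S,b}=\{x:\|P_Sx-v_b\|_S\le C_0/n\}.$$
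For given $S$ and $x$, at most one $\chi_{S,b}(x)$ is nonzero. For $\sigma\in\mathcal C$ and a team $\tau$ of scale $h_\tau$, put
$$Y_S(\sigma,x)=\tanh(\ell_S(x))\sum_b\sigma_b\chi_{S,b}(x),\qquad
F_\tau(x)=\max_{\sigma\in\mathcal C}\sum_{S\in\tau}Y_S(\sigma,x).$$
Our statistic is $F=\sum_\tau h_\tau^{2\nu+2}F_\tau$.

**Lemma A.5** (One cell). *There are positive constants $c_0$ and $c_2\le C_2$ such that, for all large $n$, every cell $S$ of side $h\in\mathcal H$ and every band $b$:*

*i) $\mathbb P(G\in\mathcal N_{S,b})\le C_2q_h/n$;*

*ii) $\mathbb E\big[\operatorname{sign}(\xi_S)\tanh(\ell_S(G))\,\chi_{S,b}(G)\big]\ge c_2q_h/n$;*

*iii) $\mathbb P\big(\chi_{S,b}(G)>0,\ S\text{ is not $b$-active}\big)\le c_2q_h/(8n)$.*

*Proof.* Choose coordinates in which $S=[-h/2,h/2]^2$, and use Lemma A.2 with $l=0$. Since $P_S$ fixes polynomials of degree at most $J$, claim *i)* follows from Lemma A.2 *iii)* after conditioning on $G^\circ$.

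*ii)* The functional $\ell_S$ vanishes on $\mathcal P$. Hence $|\ell_S(G^\circ)|=|\ell_S(G)|\le Ch^{-\nu}\eta_h(G)$. There is thus a constant $K_1$ such that, with probability at least $\frac12$, both $|\ell_S(G^\circ)|$ and $\|G^\circ\|_{C^J(B(1))}$ are at most $K_1$.

Given such a $G^\circ$, impose two conditions on $\zeta$. For $|\alpha|<J$, the Taylor coefficient of index $\alpha$ of $G-v_b$ at $0$ must have absolute value at most $c'\min(1,n^{-1}h^{-|\alpha|})$. For $|\alpha|=J$, we require $|\zeta_\alpha|\le1$. These conditions restrict the $\zeta_\alpha$ to intervals in a fixed bounded set, and they have conditional probability at least $cq_h/n$. By Taylor's formula they imply
$$\|G-v_b\|_S\le Cc'/n+C(K_1+1)h^J\le1/(8C_0n),$$
provided $c'$ and $c_0$ are small. Therefore
$$\mathbb P\big(\chi_{S,b}(G)=1,\ |\ell_S(G)|\le K_1\big)\ge cq_h/n. \tag{8}$$

The field $G_S=G-\xi_Sf_S$ is independent of $\xi_S$. We have $\chi_{S,b}(G)=\chi_{S,b}(G_S)$ and $\ell_S(G)=\ell_S(G_S)+\xi_S$. By *i)*, the event $\{\chi_{S,b}(G)=1,\ |\xi_S|>K_2\}$ has probability at most half the right side of (8), for a large constant $K_2$. Hence
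$$\mathbb P\big(\chi_{S,b}(G_S)=1,\ |\ell_S(G_S)|\le K_1+K_2\big)\ge cq_h/(2n).$$
The expectation in *ii)* equals $\mathbb E[\chi_{S,b}(G_S)\,g(\ell_S(G_S))]$, where $g(y)=\mathbb E[\operatorname{sign}(\xi_S)\tanh(y+\xi_S)]$ is continuous and positive. This proves *ii)*.

*iii)* We have $\|G-P_SG\|_S\le(1+C_0)\eta_h(G)$ and $|G-G^\flat|\le D$. The event in *iii)* thus forces
$$(1+C_0)\eta_h(G)+2\|D\|_S\ge1/(4n). \tag{9}$$
Every scale in $\mathcal H$ satisfies $h^\nu\le n^{-\nu/J}$. In particular, $\|D\|_S\le Cn^{-\nu/J}\max|\xi_{S'}|$, where $S'$ ranges over the at most $Cn^2$ cells whose interior meets $S$. As $\nu/J>1$, Lemma A.2 *i)* and the Gaussian tail bound show that (9) has probability $O(n^{-p})$ for every $p$. Since $q_h\ge n^{-p_0}$, the claim follows. $\square$

We now fix $c_1=\min\big(1,\,1/C_2,\,c_2/(16C_2^2)\big)$.

**Lemma A.6** (One block). *Put $H(x)=\sum_Sh_S^{2\nu+2}\sum_b\mathbf 1_{\{x\in\mathcal N_{S,b}\}}$. If $\gamma$ is large, and $N$ is large depending on $n$, then*
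$$\mathbb EH(X)\le C_2N^2W,\qquad\mathbb EF(X)\ge\frac{c_2}2N^2W,\qquad\mathbb EF(G)\le\frac{12\sqrt\delta}{c_1}N^2W.$$

*Proof.* The cells whose interior meets a given cell $S$ belong to distinct teams. Given $\mathcal F$, their signs are therefore independent and fair. Consequently,
$$(s_S,X|_S)\ \text{and}\ (\operatorname{sign}\xi_S,G|_S)\ \text{have the same law given }\mathcal F. \tag{10}$$
There are $N^2/h^2$ cells of side $h$, so the first bound follows from Lemma A.5 *i)*.

Fix a team $\tau$ of scale $h$. As $N\to\infty$, its $M_h$ cells move apart. Since $r$ vanishes at infinity, the Gaussian vectors $(P_SG,\ell_S(G))$, $S\in\tau$, written in local coordinates, converge jointly in law to independent copies. Their joint law is the same for all teams of that scale. The sets $\mathcal N_{S,b}$ are closed, so for large $N$ and distinct $S,S'\in\tau$,
$$\mathbb P(G\in\mathcal N_{S,b}\cap\mathcal N_{S',b})\le2(C_2q_h/n)^2.$$
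If $S'$ is $b$-active, then $G\in\mathcal N_{S',b}$. Lemma A.5 *iii)* and (2) now give
$$\mathbb P\big(\chi_{S,b}(G)>0,\ S\text{ is not the $b$-leader}\big)\le\frac{c_2q_h}{8n}+2M_h\Big(\frac{C_2q_h}n\Big)^2\le\frac{c_2q_h}{4n}.$$
When $S$ is the $b$-leader, $\sigma_b^\tau=s_S$. By (10) and Lemma A.5 *ii)*,
$$\mathbb E\big[\sigma^\tau_b\tanh(\ell_S(X))\chi_{S,b}(X)\big]\ge\frac{c_2q_h}n-2\,\frac{c_2q_h}{4n}=\frac{c_2q_h}{2n}.$$
Choosing the word $\sigma^\tau$ in the maximum yields $\mathbb EF_\tau(X)\ge c_2M_hq_h/2$.

We turn to $G$. The point reflection about $t_S$ preserves the law of $G$ and each $\chi_{S,b}$, and it reverses $\ell_S$. Hence $Y_S(\sigma,G)$ is symmetric. It is bounded by $1$ and is nonzero with probability at most $C_2q_h$. For $\delta\le1$, it follows that
$$\mathbb E\exp\big(\sqrt\delta\,Y_S(\sigma,G)\big)\le\exp(C_2q_h\delta).$$
In the independent limit, Jensen's inequality, (2) and (3) bound the expected maximum by
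$$\delta^{-1/2}\big(\log|\mathcal C|+C_2M_hq_h\delta\big)\le2n\sqrt\delta .$$
As $F_\tau$ is a bounded continuous function of the Gaussian vectors above, for large $N$ we get $\mathbb EF_\tau(G)\le3n\sqrt\delta\le12\sqrt\delta\,M_hq_h/c_1$. It remains to sum over the $N^2/(h^2M_h)$ teams of each scale. $\square$

In a coupling, the Gaussian field may be correlated with the position of the block, so we need a bound that is uniform over positions. For an isometry $\theta$ with $\theta(0)\in B(N)$, let $F_\theta$ and $H_\theta$ be the statistics of the block placed by $\theta$. This block lies in $B(2N)$.

**Lemma A.7** (Stability). *For $0<\mu\le1$ and continuous functions $x,y$,*
$$F_\theta(x)-F_\theta(y)\le\mu H_\theta(x)+\frac C\mu\int_{B(2N)}|x-y|^2. \tag{11}$$
*Moreover, $\ \mathbb E\sup_\theta\big|F_\theta(G)-\mathbb EF_\theta(G)\big|\le CN\sqrt{\log N}$.*

*Proof.* Put $\Delta_S=n\|P_S(x-y)\|_S+|\ell_S(x-y)|$. Then $|Y_S(\sigma,x)-Y_S(\sigma,y)|\le16\Delta_S$. Both terms vanish if $\Delta_S<\frac12$ and $x\notin\bigcup_b\mathcal N_{S,b}$. Therefore, for every $\sigma$,
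$$|Y_S(\sigma,x)-Y_S(\sigma,y)|\le\mu\sum_b\mathbf 1_{\{x\in\mathcal N_{S,b}\}}+\Big(\frac{64}\mu+32\Big)\Delta_S^2 .$$
For $z=x-y$, we have $\|P_Sz\|_S^2\le Ch_S^{-2}\int_Sz^2$ and $h_S^{2\nu+2}\ell_S(z)^2=\kappa^{-2}\langle z,\psi_S\rangle^2$. We also have $\sum_{h\in\mathcal H}n^2h^{2\nu}\le C$. With the dual form of Lemma A.3 for $s=0$, these give
$$\sum_Sh_S^{2\nu+2}\Delta_S^2\le C\int_{\rm block}|x-y|^2. \tag{12}$$
This proves (11).

Since $\sum_Sh_S^{2\nu+2}\le CN^2$, the Cauchy-Schwarz inequality and (12) show that $F_\theta$ is $CN$-Lipschitz on the $L^2$ space of its block. On that space, the covariance operator of $G$ has norm at most $(2\pi)^2\sup\rho$. The Gaussian concentration inequality [12] states that an $L$-Lipschitz function $\Phi$ of a Gaussian element of a Hilbert space, with covariance operator of norm $s^2$, satisfies $\mathbb Ee^{a(\Phi-\mathbb E\Phi)}\le e^{a^2L^2s^2/2}$ for all real $a$. Each $F_\theta(G)$ is therefore sub-Gaussian with parameter $CN$. Its mean does not depend on $\theta$.

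Choose $O(N^6)$ positions such that every $\theta$ is within $1/N$ of one of them, uniformly on the reference block. The expected maximal deviation over this net is at most $CN\sqrt{\log N}$. Comparing $G\circ\theta$ and $G\circ\theta'$ on the reference block, the passage from $\theta$ to a nearby $\theta'$ in the net costs at most $CN\sup_{B(2N)}|\nabla G|$. This also has expectation at most $CN\sqrt{\log N}$, because the supremum over a unit square has Gaussian tails. $\square$

**End of the proof.** Let $(X,\tilde G)$ be any jointly stationary coupling in which $\tilde G$ has the law of $G$. Enlarge the probability space so that it carries $\Pi$, with $(X,\Pi)$ distributed as in the construction.

Retained points are more than $2N$ apart and have intensity $e^{-4\pi}N^{-2}$. The event $\Omega_0$ that one of them lies in $B(N)$ thus has probability $\pi e^{-4\pi}$. On $\Omega_0$, apply (11) to the corresponding block, with $x=X$, $y=\tilde G$ and $\mu=c_2/(8C_2)$. Taking expectations on $\Omega_0$ and using Lemmas A.6 and A.7, we obtain
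$$\pi e^{-4\pi}\Big(\frac{c_2}2-\frac{c_2}8-\frac{12\sqrt\delta}{c_1}\Big)N^2W\le CN\sqrt{\log N}+CN^2\,\mathbb E|X(0)-\tilde G(0)|^2 .$$
Fix $\gamma$ large enough for Lemmas A.1, A.5 and A.6, and such that $12\sqrt\delta/c_1\le c_2/8$. This choice does not depend on $k$. Then take $N$ so large that the first term on the right is at most half the left side. Neither choice depends on the coupling. By Lemma A.1 and $n=\gamma k$,
$$d(X,G)^2\ge cW\ge c\,\varepsilon_n^2\ge c\,\varepsilon_k^2 .\qquad\square$$
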